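# A Short Proof of the Negative Result on Inductive Inference of Extended Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reidenbach showed in 2002 that the terminal-free extended pattern languages over a two-letter alphabet cannot be learned in the limit from positive data. His proof separates two pattern languages by means of the inclusion theorem of Jiang, Salomaa, Salomaa and Yu and an analysis of the morphisms between the two patterns. This paper gives a proof that needs neither. After a change in the construction, the languages are separated by a word of the form $\mathtt{aabba}\cdots\mathtt{a}$, and this is verified by comparing two lengths. The proof uses no external result, and it also covers behaviorally correct and non-computable learners.

## 1 Introduction

Pattern languages are a standard test case for Gold's model of identification in the limit ([Gol67]). They are learnable from positive data if every variable must be replaced by a non-empty word ([Ang79], [Ang80]). For the *extended* pattern languages of Shinohara ([Shi82]), where variables may be erased, the question remained open for twenty years, apart from special cases such as unary and infinite alphabets ([Mit98]). Reidenbach answered it for two letters: even the terminal-free extended pattern languages are then not learnable ([Rei02], journal version [Rei06]). He later proved that this subclass is learnable for every other alphabet size ([Rei08]).

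The proof in [Rei02] starts from the pattern $\alpha = x_1^2x_2^2x_3^2$ and a finite set $W \subset L(\alpha)$, and it builds a pattern $\beta$ with $W \subseteq L(\beta) \subseteq L(\alpha)$. The difficulty is to show that $L(\beta) \neq L(\alpha)$, and this is done in two stages. First, a theorem of [JSSY95] states that $L(\alpha) \subseteq L(\beta)$ holds only if some morphism maps $\beta$ to $\alpha$. Over two letters this theorem rests on an encoding of variables by long binary words. Second, all such morphisms are excluded by studying the number and order of the occurrences of variables in $\beta$.

The result can also be derived from the characterization of telltales in [Rei08], but that characterization is itself built on the inclusion theorem. Gao adapted Reidenbach's construction to another pattern ([Gao19]). Mousawi and Zilles transferred it to patterns with reversal ([MZ25]), where they prove analogues of both stages.

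In the present paper both stages are removed. We keep three of Reidenbach's ideas: the pattern $\alpha$, the use of two private variables for each word of $W$, and the merging of two squares over the same letter. He merges only if some letter occurs exactly twice in the word, both times in the third square. We merge whenever the first two squares omit a letter. This simpler rule has a stronger effect, namely that the third square of $\beta$ has no variable of its own. Thus $\beta$ cannot make its third square long while the first two stay short, and so it fails to generate $\mathtt{a}^2\mathtt{b}^2\mathtt{a}^{2m}$ for large $m$.

The closest precedent for this last step that we know is due to Mousawi and Zilles ([MZ26], Section 3). They also bound the length of one block of a pattern by letting all of its variables occur in another block. Their argument uses terminal symbols and concerns a different class of languages, in which the occurrences of a variable need only be replaced by words of equal length. It does not yield the theorem considered here.

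## 2 Preliminaries

We largely adopt the notation of [Rei02]. Let $\Sigma$ be an alphabet of *terminal* symbols, and let $X = \{x_1, x_2, \ldots\}$ be a set of *variables* disjoint from it. We write $e$ for the empty word, $|w|$ for the length of $w$, and $\subset$ for proper inclusion. A *square* is a word $w^2 = ww$, where $w$ may be empty.

A *pattern* is a non-empty word over $\Sigma \cup X$; it is *terminal-free* if it consists of variables only. A *substitution* is a morphism $\sigma : (\Sigma \cup X)^* \longrightarrow \Sigma^*$ fixing every terminal. The *extended pattern language* $L(\alpha)$ of a pattern $\alpha$ is the set of its images under all substitutions. A word $w \in L(\alpha)$ is *unambiguous* if all substitutions mapping $\alpha$ to $w$ agree on the variables of $\alpha$.

A *text* for a language $L$ is an infinite sequence whose entries are exactly the words of $L$, with repetitions allowed. A *strategy* is a function that maps finite sequences of words to descriptions of languages, for instance to patterns. A class of languages is *inferrable from positive data* if there is a computable strategy whose outputs, on the initial segments of any text for any language $L$ of the class, converge to a description of $L$.

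More liberally, a strategy *BC-identifies* $L$ (for *behaviorally correct*) if on every text for $L$ all but finitely many of its outputs describe $L$. A strategy that infers a class clearly BC-identifies each of its members.

## 3 The Non-Learnability of Terminal-Free Extended Pattern Languages

We show that every finite sample of $L(x_1^2x_2^2x_3^2)$ fits into a smaller terminal-free pattern language. The name for this situation is taken from [Rei02]:

**Definition 1 (Passe-partout).** *A pattern $\beta$ is a* passe-partout *for a pattern $\alpha$ and a finite set $W$ of words if $W \subseteq L(\beta) \subset L(\alpha)$.*

The following statement is Lemma 1 of [Rei02]. Our contribution is its proof.

**Lemma 1.** *Let $\Sigma = \{\mathtt{a}, \mathtt{b}\}$ and $\alpha := x_1^2x_2^2x_3^2$. Every finite $W \subset L(\alpha)$ admits a terminal-free passe-partout.*

*Proof.* We may assume $\mathtt{aa} \in W$, so that the pattern built below is non-empty.

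1. Every word of $L(\alpha)$ can be written as $u^2v^2w^2$ in such a way that *each letter of $w$ occurs in $uv$*. Indeed, take any factorization $u^2v^2w^2$. If $uv$ contains both letters, we are done. Otherwise $u$ and $v$ are powers of the same letter, and we use the factorization $(uv)^2\,w^2\,e^2$ instead.

2. Write the words of $W$ in this way as $u_i^2v_i^2w_i^2$, $1 \leq i \leq n$. Let $\tau_i : \Sigma^* \longrightarrow X^*$ be the morphism that renames $\mathtt{a}$ to $x_{2i-1}$ and $\mathtt{b}$ to $x_{2i}$. Put $\beta := \gamma^2\delta^2\eta^2$, where
$$\gamma := \tau_1(u_1)\cdots\tau_n(u_n), \qquad \delta := \tau_1(v_1)\cdots\tau_n(v_n), \qquad \eta := \tau_1(w_1)\cdots\tau_n(w_n).$$
The substitution that undoes $\tau_i$ and erases all other variables maps $\beta$ to $u_i^2v_i^2w_i^2$, so $W \subseteq L(\beta)$. Every image of $\beta$ is a product of three squares, so $L(\beta) \subseteq L(\alpha)$. By step 1, *each variable of $\beta$ occurs in $\gamma\delta$*.

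3. Let $z := \mathtt{a}^2\,\mathtt{b}^2\,\mathtt{a}^{2|\beta|} \in L(\alpha)$, and suppose that $z = \sigma(\beta) = \sigma(\gamma)^2\sigma(\delta)^2\sigma(\eta)^2$ for a substitution $\sigma$. One of these three squares contains a $\mathtt{b}$, and hence one in each half. Its halves are then $\mathtt{a}^j\mathtt{b}$ and $\mathtt{b}\mathtt{a}^k$ for some $j, k \geq 0$. As they are equal, the square is $\mathtt{bb}$. It has letters of $z$ on both sides, so it is the middle square. Thus $\sigma(\gamma) = \mathtt{a}$ and $\sigma(\delta) = \mathtt{b}$. Each variable of $\beta$ occurs in $\gamma$ or $\delta$, so $\sigma$ maps it to a word of length at most 1. This gives $|z| \leq |\beta|$, a contradiction. Hence $L(\beta) \subset L(\alpha)$. □

The size of the alphabet enters twice. Step 1 requires that there is no third letter, and step 3 requires that there is a second one.

The next example shows that step 3 depends on the changed merging rule and would fail for the original construction.

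*Example 1.* Let $W = \{\mathtt{a}^2\mathtt{b}^2\mathtt{a}^2, \mathtt{a}^4, \mathtt{a}^6\}$, with initial triples $(u,v,w)$ equal to $(\mathtt{a},\mathtt{b},\mathtt{a})$, $(e,e,\mathtt{a}^2)$ and $(e,e,\mathtt{a}^3)$. The procedure of [Rei02] leaves these triples unchanged and returns
$$x_1^2\; x_2^2\; (x_1x_3^2x_5^3)^2,$$
which generates $\mathtt{a}^2\mathtt{b}^2\mathtt{a}^{2m}$ for every $m \geq 3$. Step 1 replaces the last two triples by $(e,\mathtt{a}^2,e)$ and $(e,\mathtt{a}^3,e)$. The result is
$$x_1^2\; (x_2x_3^2x_5^3)^2\; x_1^2,$$
which generates none of these words.

In the terminology of [Ang80], Lemma 1 says that $L(\alpha)$ has no *telltale*, so the main theorem follows from Angluin's criterion, as in [Rei02]. To keep the paper self-contained we give the standard diagonal argument instead (cf. [Gol67], [Ang80]).

**Theorem 1 (Reidenbach).** *Let $|\Sigma| = 2$. No strategy, computable or not, BC-identifies all terminal-free extended pattern languages over $\Sigma$. In particular, this class is not inferrable from positive data.*

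*Proof.* Suppose that $S$ is such a strategy. Let $\alpha$ be as in Lemma 1, and let $z_1, z_2, \ldots$ enumerate $L(\alpha)$. Starting with the empty sequence, we build a sequence of words of $L(\alpha)$ in stages.

At stage $k$ we append $z_k$ and take a terminal-free passe-partout $\beta$ for $\alpha$ and the words listed so far. The current sequence can be continued to a text for $L(\beta)$. We follow this text until $S$ outputs a description of $L(\beta)$, which happens after finitely many steps by assumption. This ends the stage, and all appended words belong to $L(\beta) \subset L(\alpha)$.

The resulting infinite sequence contains every $z_k$, so it is a text for $L(\alpha)$. At the end of each stage $S$ describes a language other than $L(\alpha)$. Hence $S$ does not BC-identify $L(\alpha)$, a contradiction. □

A strategy for a class also serves each of its subclasses, so we obtain:

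**Corollary 1.** *Over a two-letter alphabet, the class of all extended pattern languages is neither inferrable from positive data nor BC-identifiable.*

## 4 Unambiguous Words for Patterns with Reversal

Step 3 only needs arbitrarily long unambiguous words in which $x_1$ and $x_2$ stand for single letters. As no inclusion theorem is involved, the proof adapts easily to the setting of [MZ25].

Let $w^R$ denote the reversal of a word $w$. Patterns may now also contain symbols $x^R$ for $x \in X$, and substitutions must satisfy $\sigma(x^R) = \sigma(x)^R$. For variables $y_1, \ldots, y_k$ we put $(y_1 \cdots y_k)^R := y_k^R \cdots y_1^R$. The following statement is established in the proof of Theorem 1 of [MZ25].

**Theorem 2 (Mousawi and Zilles).** *Let $\Sigma = \{\mathtt{a}, \mathtt{b}\}$ and $\alpha := x_1x_1^R\,x_2x_2^R\,x_3x_3^R$. Every finite $W \subset L(\alpha)$ admits a terminal-free passe-partout with reversal.*

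*Proof.* Steps 1 and 2 of the proof of Lemma 1 remain valid if every square $t^2$ is replaced by $tt^R$, because $uu^Rvv^R = (uv)(uv)^R$ for powers $u, v$ of one letter. They give a pattern $\beta = \gamma\gamma^R\,\delta\delta^R\,\eta\eta^R$ with $W \subseteq L(\beta) \subseteq L(\alpha)$, all of whose variables occur in $\gamma\delta$.

Put $m := |\beta|$ and $z := \mathtt{aa}\,\mathtt{bb}\,(\mathtt{ab})^m(\mathtt{ba})^m \in L(\alpha)$. Consider a factorization of $z$ into non-empty palindromes of even length. The first factor begins, and therefore ends, with $\mathtt{aa}$. Since $\mathtt{aa}$ occurs only once in $z$, this factor is $\mathtt{aa}$. The second factor begins and ends with $\mathtt{bb}$. If it reached the only other occurrence of $\mathtt{bb}$ in $z$, it would have the odd length $2m+3$. So it is $\mathtt{bb}$, and a third factor is needed.

Thus $\sigma(\beta) = z$ would force $\sigma(\gamma) = \mathtt{a}$ and $\sigma(\delta) = \mathtt{b}$. As before, this gives the contradiction $|z| \leq |\beta|$. □

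## 5 Concluding Remarks

The negative result comes down to two facts about products of three squares over two letters. Every such word has a factorization in which the third square brings no new letter. Yet the third square can be forced to be arbitrarily long while the first two are $\mathtt{aa}$ and $\mathtt{bb}$. The first fact lets every finite sample be covered by a pattern whose third square brings no new variable, and the second shows that such a pattern never generates the whole language.

With a third letter the first fact fails, as the word $\mathtt{aabbcc}$ shows. This agrees with the positive result of [Rei08] for larger alphabets.
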